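\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf 1}

\title{Rotation Schedules for Multi-Directional Hyena\\ and Hamiltonian Paths in Random Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hyena N-D layer of Zimerman and Wolf convolves over a single orthant. For images they lift this restriction in two ways: by running four rotated copies in parallel, or by rotating between the steps of one gated recurrence. We ask which interactions between pixels each design can express. A recurrence of order $n$ multiplies at most $n+1$ pixels. On a fine grid, the parallel design expresses a fraction $2/(n+1)!$ of these interactions. We prove that the serial design, with a quarter of the convolutions, expresses all but a fraction $\Theta(1/n)$.

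We also determine how often one must rotate. In dimension $N$, reversing direction every $s$ steps misses a fraction $\Theta(\min\{1,s^{2N}(\log n)^{N-2}/n\})$. Every schedule that reverses each axis within $o(n^{1/N^2})$ steps misses a vanishing fraction, and this threshold is sharp. These results come from a theorem on Hamiltonian paths with prescribed step directions through random points. Finally, to express all interactions of $d$ pixels in an image, two alternating directions need order $2d-2$, whereas the best schedule needs order $4d/3+O(1)$.
\end{abstract}

\section{Introduction}
A causal convolution passes information from earlier positions to later ones. In a sequence any two positions are comparable, so a gated causal recurrence can visit any set of positions in turn and multiply their values. In an image, causality is only a partial order. A pixel and its north-west neighbor are incomparable, and one such recurrence cannot multiply them, however long its filters are.

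Zimerman and Wolf \cite{zw} propose two multi-directional forms of their Hyena N-D layer. The 4-directional form sums four recurrences, one per quadrant. The 2-directional form has one recurrence and rotates the signal between steps. In their ablation the cheaper form is slightly more accurate ($88.68$ against $88.31$ on CelebA). Their measure of expressiveness, the tensor rank of one filter, is unchanged by these rotations and cannot distinguish the two forms.

This work asks what a sequence of rotations contributes to the layer. We call the sequence a \emph{schedule}. A layer can multiply a set of pixels exactly when the set lies on a walk whose steps point into the scheduled orthants. For interactions of the highest degree there is no step to spare, so the walk must be a Hamiltonian path of the set.

Our main contribution is to show that such paths almost always exist. With high probability, one random set of $n+1$ points has a Hamiltonian path for every schedule that turns often enough. We find the sharp turning threshold in every dimension. For periodic reversal, which includes the 2-directional layer, we find the failure probability up to a constant factor. As an application of the same viewpoint, we give a schedule that has the cost of the 2-directional layer and is optimal in the worst case, up to an additive constant.

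\section{Background and Notations}
\noindent\textbf{Gated global convolutions\quad}
Hyena \cite{poli} alternates long convolutions with element-wise gates, and \cite{zw} extends it to several axes. Deep stacks of gated convolutions can simulate arithmetic circuits \cite{zoology}; our subject is a single layer. The recent operator of Wessels et al.\ \cite{wessels} evaluates its filter on a doubled grid, which removes the orthant restriction at the level of the filter.

\medskip\noindent\textbf{Corner trees\quad}
Sums over point configurations constrained by a tree of quadrant relations were introduced by Even-Zohar and Leng \cite{el} to count permutation patterns. Diehl et al.\ \cite{fis} turned them into an image layer. With constant filters, our expansion \eqref{eq:expand} is essentially their sum for a tree that is a path. We ask how many configurations one fixed long path can reach.

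\medskip\noindent\textbf{Paths with prescribed directions\quad}
Thomason \cite{thomason} proved that every large tournament contains every orientation of a Hamiltonian path. The one-dimensional version of our problem is the easy case of a transitive tournament. Aichholzer et al.\ \cite{aich} study crossing-free paths with prescribed directions on convex point sets. Each of their steps constrains one coordinate, whereas ours constrain all coordinates and may cross.

\medskip\noindent\textbf{Random orders\quad}
Uniform points in a cube form the random order of Winkler \cite{winkler}. Its height and width have orders $n^{1/N}$ and $n^{1-1/N}$ \cite{bw,brightwell}; we reprove the tail bounds that we need. Our construction borrows tessellation from the Hamiltonicity of random geometric graphs \cite{bbkmw}, and absorption from \cite{rrs}. We know of no earlier result on Hamiltonian paths with prescribed orthants in a random order.

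\medskip\noindent\textbf{Notation\quad}
The number of axes $N\ge2$ is fixed and the grid is $\Omega=[r]^N$. The order of the recurrence, written $\hat N$ in \cite{zw}, is $n$. A \emph{direction} is a vector $\tau\in\{\pm1\}^N$, and $\one=(1,\dots,1)$. We write $p\preceq_\tau q$ if $\tau_i(q_i-p_i)\ge0$ for all $i$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$, $O$ and $\Theta$, depend only on $N$. The logarithm $\log$ has base $2$.

\section{Method}
\noindent\textbf{The scheduled layer\quad}
Rotating a signal, convolving causally and rotating back is a convolution supported in another orthant. We therefore describe the rotations by a \emph{schedule} $\sigma=(\sigma_1,\dots,\sigma_n)$ of directions. On input $u\in\mathbb R^\Omega$, one channel computes
\[
z_0=g_0,\qquad z_k(q)=g_k(q)\sum_{p\preceq_{\sigma_k}q}h_k(q-p)\,z_{k-1}(p),\qquad g_k(q)=\alpha_ku(q)+\gamma_k .
\]
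The layer has no classification token, so we pool its output: $Y=\sum_qz_n(q)$. A layer is a linear combination of any number of channels with the same schedule.

\medskip\noindent\textbf{Walks and paths\quad}
A \emph{$\sigma$-walk} is a sequence $p_0,\dots,p_n$ with $p_{k-1}\preceq_{\sigma_k}p_k$ for all $k$. Thus step $k$ leads from position $k-1$ to position $k$. A walk with distinct points is a \emph{$\sigma$-path}. Unrolling a channel gives
\begin{equation}\label{eq:expand}
Y=\sum_{\sigma\text{-walks in }\Omega}\ \prod_{k=1}^nh_k(p_k-p_{k-1})\prod_{k=0}^ng_k(p_k).
\end{equation}

\noindent\textbf{Interactions\quad}
For a nonempty set $S\subseteq\Omega$, the translation-invariant interaction of shape $S$ is
\[
\Phi_S(u)=\sum_{t:\,S+t\subseteq\Omega}\ \prod_{p\in S}u(p+t).
\]
We say that a layer \emph{expresses} $S$ if its output equals $\Phi_S$ for some parameters. By adding channels, it then computes all linear combinations of the interactions that it expresses.

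\section{Model Extension}
\noindent\textbf{Parallel directions\quad}
The 1-directional layer has the constant schedule $(\one,\dots,\one)$. The \emph{parallel} layer sums $2^N$ layers, one for each constant schedule. For $N=2$ it is the 4-directional layer of \cite{zw}.

\medskip\noindent\textbf{Serial directions\quad}
The schedule $\sigma^{(s)}$ has $s$ steps in direction $\one$, then $s$ steps in direction $-\one$, and so on. We model the 2-directional layer by $\sigma^{(1)}$. The \emph{run length} of a general schedule is the largest number of consecutive steps over which some coordinate keeps its sign. The angle of rotation is not specified in \cite{zw}. Repeated quarter-turns have run length $2$ and are covered by Theorem~\ref{thm:all}.

\medskip\noindent\textbf{Paired directions\quad}
Let $\tau^1,\dots,\tau^M$, with $M=2^{N-1}$, be the directions whose first coordinate is $+1$. The \emph{paired} schedule repeats $\tau^1,-\tau^1,\dots,\tau^M,-\tau^M$. In the plane it reads NE, SW, SE, NW. Its run length is $2$.

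\section{Model Analysis}
\subsection{Complexity}
Every schedule uses $n$ convolutions per channel, since a rotation only permutes entries. The parallel layer uses $2^Nn$.

\subsection{Expressiveness}
\noindent\textbf{Assumptions\quad}
The negative results allow arbitrary filters. The positive results use only filters with one nonzero entry. These have rank one, and the product variant of Hyena N-D realizes them with two sign neurons per axis.

\begin{theorem}\label{thm:walk}
If $S$ lies on a $\sigma$-walk, one channel with schedule $\sigma$ expresses $S$. Otherwise, every layer with schedule $\sigma$ satisfies $\mathbb E[Y\Phi_S]=0$ for $u$ uniform on $\{\pm1\}^\Omega$, even if each gate $g_k(q)$ is an arbitrary function of $q$ and $u(q)$.
\end{theorem}
\begin{proof}
Clamping each coordinate to the bounding box of $S$ preserves every order $\preceq_\tau$ and fixes $S$. So if $S$ lies on a walk, it lies on one inside that box. In particular, the property is invariant under translation.

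Given such a walk, let $h_k$ be the indicator of $p_k-p_{k-1}$. Let $g_k=u$ at the first visit to each point of $S$, and $g_k=1$ otherwise. A translate of the walk lies in $\Omega$ exactly when the same translate of $S$ does. Hence \eqref{eq:expand} equals $\Phi_S$.

If there is no such walk, each translate of $S$ has a pixel outside each walk in \eqref{eq:expand}. Averaging over that pixel kills the corresponding term of $Y\Phi_S$.
\end{proof}

Thus an interaction is either computed exactly or approximated no better than by zero.

\medskip\noindent\textbf{Coverage as a criterion\quad}
The largest sets that a layer of order $n$ can express have $n+1$ points. Its \emph{coverage} is the limit, as $r\to\infty$, of the fraction of $(n+1)$-subsets of $\Omega$ that it expresses. Let $P$ be a set of $n+1$ independent uniform points in $(0,1)^N$. Ties between coordinates disappear in the limit, so Theorem~\ref{thm:walk} gives
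\[
\cov(\sigma)=\Pr[P\text{ can be ordered into a }\sigma\text{-path}].
\]
Rounding to a grid turns paths into walks. Hence, at every resolution, $n+1$ independent uniform pixels are expressed with probability at least $\cov(\sigma)$.

The short filters that Hyena applies to its gates do not change coverage. Suppose that they have a fixed radius $r_0$. In almost every $(n+1)$-set, any two points differ by more than $2r_0$ in each coordinate. A term of \eqref{eq:expand} involves all of such a set only if each gate sees a different point of it, and those points then form a $\sigma$-path.

The parallel layer, at any order, expresses only chains of the orders $\preceq_\tau$. After sorting by the first coordinate, each other coordinate must be monotone. Its coverage is therefore
\[
\bigl(2/(n+1)!\bigr)^{N-1}.
\]
Our two main theorems describe serial layers.

\begin{theorem}[Periodic reversal]\label{thm:periodic}
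Let $n\ge2$, let $s$ divide $n$, and put $\xi=s^{2N}(\log n)^{N-2}/n$. Then
\[
1-\cov(\sigma^{(s)})\asymp\min\{1,\xi\},
\]
and $\cov(\sigma^{(s)})\to0$ if $\xi\to\infty$. In particular, the 2-directional layer has coverage $1-\Theta((\log n)^{N-2}/n)$.
\end{theorem}

\begin{theorem}[Arbitrary schedules]\label{thm:all}
With probability at least $1-C(s^{N^2}/n)^{1/(N-1)}$, the set $P$ can be ordered into a $\sigma$-path for every schedule $\sigma$ of run length at most $s$. Conversely, if $s/n^{1/N^2}\to\infty$ as $n\to\infty$, there are schedules of run length at most $s$ whose coverage tends to $0$.
\end{theorem}

Appendix~\ref{app:path} constructs the paths, and Appendix~\ref{app:obs} proves the matching obstructions. In the plane both thresholds are $n^{1/4}$. Informally, some point lies within about $n^{-1/2}$ of the north-west corner. It is comparable with about $\sqrt n$ others, so the longest chain through it has about $n^{1/4}$ points. The theorems show that no other obstruction appears at a smaller order of magnitude.

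\medskip\noindent\textbf{The worst case\quad}
Order $d-1$ thus suffices for almost all $d$-sets. Expressing every $d$-set costs a constant factor more, and the factor depends on the schedule.

\begin{theorem}\label{thm:worst}
Let $r\ge d\ge2$. The schedule $\sigma^{(1)}$ expresses all $d$-subsets of $\Omega$ if and only if $n\ge2d-2$. Every schedule that expresses all of them has
\[
n\ge\frac{2^N}{2^{N-1}+1}\,(d-1),
\]
and the paired schedule attains this bound up to an additive $O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:worst}.

\medskip\noindent\textbf{Comparison of the layers\quad}
Table~\ref{tab} collects the results for images.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Layer & Convolutions & Coverage & Order for all $d$-sets\\
\midrule
1-directional & $n$ & $1/(n+1)!$ & impossible\\
4-directional & $4n$ & $2/(n+1)!$ & impossible\\
2-directional & $n$ & $1-\Theta(1/n)$ & $2d-2$\\
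Paired & $n$ & $1-O(1/n)$ & $4d/3+O(1)$\\
\bottomrule
\end{tabular}
\caption{Cost per channel and expressiveness for $N=2$ and $d\ge3$.}\label{tab}
\end{table}

\section{Limitations}
The results concern one layer and say nothing about training. They do not bound the number of channels needed for a sum of many interactions. The separation also requires order above two. At $n=2$, the 2-directional layer expresses a planar triple exactly when one point dominates the other two. Its coverage is then $1/3$, equal to that of the 4-directional layer. We therefore do not claim to explain the accuracy difference measured in \cite{zw}.

\section{Discussion and Future Work}
The rank of the filters has no effect on which individual interactions a Hyena N-D layer expresses. The schedule decides this, and a vanishing proportion of rotating steps is enough to reach almost all of them. Two questions remain open. One is the limiting coverage at the threshold, for example at $s=xn^{1/4}$ in the plane. The other is the least number of rotations that gives coverage $1-o(1)$ when the runs may have unequal lengths.

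\appendix
\section{Expressiveness}\label{app:path}
We prove the positive parts of Theorems~\ref{thm:periodic} and~\ref{thm:all} together, in two cases.
\begin{itemize}
\item \textbf{Case I:} $\sigma$ is any schedule of run length at most $s$.
\item \textbf{Case II:} $\sigma=\sigma^{(s)}$ and $N\ge3$.
\end{itemize}
For $N=2$, the bound of Theorem~\ref{thm:periodic} is that of Case I. Extend $\sigma$ to an infinite schedule of the same kind; in Case I, put $\sigma_{k+1}=-\sigma_k$ for $k\ge n$. A path that starts at position $0$ and uses all of $P$ necessarily ends at position $n$.

We will first reserve gaps in the path that accept points from the middle of the cube. We then collect the other points from the boundary inwards, and fill the gaps last.

\medskip\noindent\textbf{Cells\quad}
For $j\in\mathbb Z$, let $I_j=[t_j,t_{j+1})$ with $t_j=2^j/(1+2^j)$. These intervals partition $(0,1)$, and $I_j$ has length $\asymp2^{-|j|}$. The \emph{cell} $a\in\mathbb Z^N$ is the box $B_a=\prod_iI_{a_i}$. Write $|a|=\sum_i|a_i|$ and $\|a\|=\max_i|a_i|$, and put
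\[
P_a=P\cap B_a,\qquad \mu_a=n\vol B_a\asymp n2^{-|a|},\qquad \beta=1-1/N,\qquad m=N+2,\qquad R=2N^2m.
\]
Cells with $|a|\le R$ form the \emph{core}. The other cells are \emph{outer}, and they satisfy $\|a\|>2Nm$.

\medskip\noindent\textbf{Helpers\quad}
For each outer cell $a$ we fix a set $J(a)$ of axes. In Case I it consists of one index with $|a_i|=\|a\|$. In Case II it is whichever of $\{i:a_i>0\}$ and $\{i:a_i<0\}$ has the larger sum of $|a_i|$, with ties broken arbitrarily. Let $\rho(a)=\sum_{i\notin J(a)}|a_i|$. In both cases $\rho(a)\le|a|-\|a\|$. The \emph{helpers} of $a$ are
\[
H(a)=\bigl\{b:\ |b_i|\le2m\text{ for }i\in J(a),\quad \min(|b_i|,|b_i-a_i|)\le m\text{ for }i\notin J(a)\bigr\}.
\]
There are $O(1)$ helpers, one of which is $0$. Every $b\in H(a)$ satisfies
\begin{equation}\label{eq:helper}
|b|\le\rho(a)+2Nm<|a|,\qquad\text{and so}\qquad \mu_b\gtrsim n2^{-\rho(a)}\gtrsim2^{\|a\|}\mu_a .
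\end{equation}

\noindent\textbf{Good sets\quad}
Let $\Lambda$ be a sufficiently large integer depending only on $N$, and put $\ell=\Lambda s$. Implied constants in the lemmas and their proofs do not depend on $\Lambda$. If $\ell>n^{1/(2N)}$, then $s^{N^2}/n\ge s^{2N}/n>\Lambda^{-2N}$ and the claimed bounds are trivial. So we assume
\begin{equation}\label{eq:ell}
\ell\le n^{1/(2N)},\qquad\text{which gives}\qquad \ell n^{-1/N}\le1/\ell\quad\text{and}\quad n\ge\Lambda^{2N}.
\end{equation}
A cell is \emph{big} if $\|a\|\le\frac32\log\ell$. Let $U_b$ be the union of the outer cells $a$ that are not big and have $b\in H(a)$.

The \emph{width} $w(A)$ of a finite set $A$ is the largest size of a subset that is an antichain for some $\preceq_\tau$. Width is monotone and subadditive. The constants $C_0,C_1\ge1$ below depend only on $N$ and are fixed in Section~\ref{sec:prob}.

\begin{definition}
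A cell $b$ is \emph{regular} if $\mu_b/2\le|P_b|\le2\mu_b$ and $w(P_b)\le C_0\mu_b^\beta$. It is \emph{usable} if it is regular, $\mu_b\ge\ell^N$, and $|P\cap U_b|\le4C_1\mu_b/\ell$. The set $P$ is \emph{good} if every big cell is regular and every helper of a nonempty outer cell is usable.
\end{definition}

\begin{lemma}\label{lem:good}
The probability that $P$ is not good is $O((\ell^{N^2}/n)^{1/(N-1)})$ in Case I and $O(\ell^{2N}(\log n)^{N-2}/n)$ in Case II.
\end{lemma}

\begin{lemma}\label{lem:build}
Every good set can be ordered into a $\sigma$-path.
\end{lemma}

In Case I, goodness depends on $s$ but not on the schedule. Since $\ell=\Lambda s$, the two lemmas give the positive parts of both theorems.

\subsection{Random sets are good}\label{sec:prob}
\begin{lemma}\label{lem:reg}
For a suitable $C_0$, a cell $b$ is irregular with probability at most $Ce^{-c\sqrt{\mu_b}}$. The same holds conditionally on the location of any one sample point.
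\end{lemma}
\begin{proof}
We may assume that $\mu_b$ is large. With or without conditioning, $|P_b|$ is a sum of independent Bernoulli variables with mean in $[\mu_b,\mu_b+1]$. Chernoff's bound handles the condition on $|P_b|$.

For the width, fix a direction, say $\one$. Divide $B_b$ into $K^N$ congruent boxes indexed by $[K]^N$, where $K=\lceil\mu_b^{1/N}\rceil$. Given an antichain, let $D$ be the down-set generated by the boxes that it meets. These boxes lie in $\partial D=\{q\in D:q+\one\notin D\}$, since otherwise two of its points would be comparable. The set $\partial D$ has at most one element on each line parallel to $\one$, so $|\partial D|\le NK^{N-1}$.

For fixed $D$, the number $X$ of points in the boxes of $\partial D$ satisfies $\mathbb E2^X\le e^{\mathbb EX}\le e^{NK^{N-1}+1}$. A down-set is determined by $K^{N-2}$ planar staircases, so there are at most $4^{K^{N-1}}$ choices of $D$. Summing over these and over directions gives
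\[
\Pr[w(P_b)>C_0\mu_b^\beta]\le2^N4^{K^{N-1}}e^{NK^{N-1}+1}\,2^{-C_0\mu_b^\beta}.
\]
Since $K^{N-1}\lesssim\mu_b^\beta$ and $\beta\ge1/2$, a large $C_0$ suffices.
\end{proof}

Put $V(t)=2^{-tN/(N-1)}$ in Case I and $V(t)=(t+1)^{N-2}4^{-t}$ in Case II.

\begin{lemma}\label{lem:sums}
For every cell $b$ and every $t\ge0$, with sums over outer cells $a$,
\[
\text{(i)}\sum_{\substack{a:\,b\in H(a)\\ \|a\|>t}}\mu_a\lesssim2^{-2t/3}\mu_b,\qquad
\text{(ii)}\sum_{a:\,b\in H(a)}\mu_a^\beta\lesssim n^{-1/N}\mu_b,\qquad
\text{(iii)}\sum_{a:\,\rho(a)=t}2^{-|a|}\lesssim V(t).
\]
\end{lemma}
\begin{proof}
(i) By \eqref{eq:helper}, the sum is $\lesssim\mu_b\sum_{j>t}j^N2^{-j}$.

(ii) Let $F=\{i:|b_i|\le2m\}$, and let $a_F$ be the restriction of $a$ to $F$. If $b\in H(a)$, then $J(a)\subseteq F$, and $|a_i-b_i|\le m$ for $i\notin F$. So $a_F$ determines $a$ up to $O(1)$ choices, and $|a|\ge|b|+|a_F|-C$. As $\beta+1/N=1$, it suffices to show that $\sum2^{-\beta|a_F|}\lesssim2^{-|b|/N}$, summed over the possible $a_F$.

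In Case I, \eqref{eq:helper} gives
\[
\|a_F\|=\|a\|\ge\rho(a)/(N-1)\ge|b|/(N-1)-C.
\]
Summing a geometric series in each coordinate gives $O(2^{-\beta|b|/(N-1)})=O(2^{-|b|/N})$. In Case II, $|a_F|\ge|a|-\rho(a)\ge\rho(a)\ge|b|-C$. The sum is then $O((1+|b|)^N2^{-\beta|b|})$, which suffices because $\beta>1/N$ for $N\ge3$.

(iii) In Case I put $j=(N-1)\|a\|-t=\sum_{i\notin J(a)}(\|a\|-|a_i|)\ge0$. Given $t$ and $j$, there are $O((j+1)^N)$ cells, each with $|a|=(Nt+j)/(N-1)$.

In Case II put $j=|a|-2t\ge0$. If $t\ge1$, then $a$ has both positive and negative coordinates, with absolute sums $t$ and $t+j$ in some order. This leaves $O((t+j+1)^{N-2})$ cells. If $t=0$, there are $O((j+1)^N)$ cells. Both counts are $O((t+1)^{N-2}(j+1)^N)$. In each case, summing over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
There are $O((\log n)^N)$ big cells, each with $\mu_a\gtrsim n\ell^{-3N/2}\ge n^{1/4}$. By Lemma~\ref{lem:reg}, all are regular except with probability $O(1/n)$. This is within both claimed bounds.

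By Lemma~\ref{lem:sums}(i) with $t=\frac32\log\ell$, we can fix $C_1\ge1$ such that $n\vol U_b\le C_1\mu_b/\ell$ for all $b$. Condition on the location of one sample point, and suppose that $\mu_b\ge\ell^N$. Then $\mu_b/\ell\ge\sqrt{\mu_b}\ge1$, so $|P\cap U_b|$ has mean at most $2C_1\mu_b/\ell$. By Chernoff's bound and Lemma~\ref{lem:reg}, $b$ is unusable with conditional probability at most $Ce^{-c\sqrt{\mu_b}}$. Hence for every $b$, whatever $\mu_b$ is, this probability is $\lesssim\min\{1,(\ell^N/\mu_b)^3\}$.

Let $T=\log(n/\ell^N)$. By \eqref{eq:helper}, given that a specified point lies in the outer cell $a$, some helper of $a$ is unusable with probability $\lesssim\min\{1,8^{\rho(a)-T}\}$. Sum over points and cells using Lemma~\ref{lem:sums}(iii). The total is
\[
\lesssim n\sum_{t\ge0}V(t)\min\{1,8^{t-T}\}\lesssim nV(T).
\]
Here we used $V(t)\le4^{T-t}V(T)$ for $t\le T$, and $V(t)\le(1+t-T)^N2^{T-t}V(T)$ for $t>T$. Substituting the value of $T$ gives the two bounds.
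\end{proof}

\subsection{Good sets have Hamiltonian paths}
The first tool builds paths inside a cell. For a constant direction it is the usual argument for Mirsky's theorem \cite{mirsky}.

\begin{lemma}[Peeling]\label{lem:peel}
If $|A|>j\,w(A)$, then for any directions $\tau_1,\dots,\tau_j$ the set $A$ contains a $(\tau_1,\dots,\tau_j)$-path.
\end{lemma}
\begin{proof}
Let $A_0=A$. Let $L_k$ be the set of $\preceq_{\tau_k}$-minimal elements of $A_{k-1}$, and let $A_k=A_{k-1}\setminus L_k$. Each $L_k$ is an antichain, so we can pick $p_j\in A_j$. Given $p_k\in A_k$, pick $p_{k-1}\in L_k\subseteq A_{k-1}$ with $p_{k-1}\preceq_{\tau_k}p_k$. The points are distinct because $L_1,\dots,L_j,A_j$ are disjoint.
\end{proof}

The second tool moves between cells. A \emph{route} assigns cells to an interval of positions. At each step $k$, the cell either stays the same or changes by a vector with sign pattern $\sigma_k$. It must change at the first and last steps. At a change, any points chosen from the two cells satisfy the constraint of that step. Thus, to fill the interior of a route, it suffices to fill each maximal block of equal cells with a path inside that cell.

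\begin{lemma}[Routing]\label{lem:route}
Let two positions at distance at least $s+1$ be assigned the cells $a$ and $0$, in either order. They are joined by a route whose interior cells $b$ satisfy
\[
\min(|b_i|,|b_i-a_i|)\le m\quad\text{for all }i.
\]
Moreover, $|b_i|\le2m$ for every $i$ such that the step at the $a$-end, traversed away from that end, has sign $-\sign a_i$ in coordinate $i$.
\end{lemma}
\begin{proof}
By reversing time and negating directions, we may assume that $a$ comes first. Mark the first and last steps. For each $i$, also mark a step whose $i$th sign differs from that of the first step. One exists because the run length is at most $s$. At most $m$ steps are marked.

The cell changes only at marked steps, and at a marked step $k$ we add $\sigma_k$. This leaves a discrepancy $\Delta_i=-a_i-\sum_{k\text{ marked}}\sigma_{k,i}$ in coordinate $i$. If $\Delta_i\ne0$, we also add it at the first marked step whose $i$th sign is $\sign\Delta_i$. All changes then have the required signs, and the route ends at $0$. Before the correction $|b_i-a_i|\le m$, and after it $|b_i|\le m$. If $\Delta_i=0$, both hold throughout.

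The last claim is immediate if $|a_i|\le m$. If $|a_i|>m$, then $\sign\Delta_i=-\sign a_i$, so the correction is made at the first step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
Call a cell \emph{central} if $\|b\|\le R+m+1$. Core cells are central, and central cells have $\mu_b\ge\kappa n$ for some $\kappa=\kappa(N)\in(0,1)$. For large $\Lambda$ they are big, hence regular, and they satisfy $\mu_b\ge\sqrt n\ge\ell^N$.

Let $Z$ be the set of points in the core, and let $W=w(Z)\lesssim n^\beta$. Put $E=\lfloor\kappa n/8\rfloor$. We have $|Z|-E\ge3\kappa n/8$, while $\ell(W+1)\lesssim n/\ell$ by \eqref{eq:ell}. So for large $\Lambda$ there are integers $G_1,G_2\ge0$ with
\[
|Z|-E=G_1\ell+G_2,\qquad \ell W\le G_2<\ell(W+1),\qquad G_1+G_2\lesssim n/\ell .
\]

Put a point of cell $0$ at position $0$. Each operation in Stages 1 and 2 starts at the current last position $k$, which is in cell $0$, and returns to cell $0$. Positions are always filled with unused points. We check after Stage 3 that the routes can be filled.

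\medskip\noindent\emph{Stage 1: reserve gaps.}
We reserve $G_1$ gaps of length $\ell$ and $G_2$ gaps of length $1$. For a gap of length $l$, put $e=k+s+1$ and leave positions $e+1,\dots,e+l$ empty. Assign the cells
\[
-(R+1)\sigma_{e+1},\qquad (R+1)\sigma_{e+l+1},\qquad 0
\]
to positions $e$, $e+l+1$ and $e+l+s+2$. Join $k$ to $e$, and $e+l+1$ to $e+l+s+2$, by Lemma~\ref{lem:route}, and fill both routes. The two steps bordering the gap are then satisfied by any core points.

Each gap consumes $2s+3$ points, all from central cells. The stage therefore consumes $O(n/\Lambda)$ points. We call these points \emph{auxiliary}.

\medskip\noindent\emph{Stage 2: empty the outer cells.}
Call a position $e\ge1$ a \emph{turn for $a$} if
\[
\sigma_{e,i}=\sign a_i=-\sigma_{e+1,i}\quad\text{for all }i\in J(a).
\]
Any $2s$ consecutive positive positions contain a turn. In Case I, this is because a sign sequence avoiding one of the patterns $+-$ and $-+$ has at most two runs, and hence length at most $2s$. In Case II the same argument applies, since all axes reverse together and the $a_i$ with $i\in J(a)$ share a sign.

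Process the nonempty outer cells in order of decreasing $|a|$. While $P_a$ has unused points, make the following \emph{excursion}. Let $e$ be the first turn for $a$ with $e\ge k+s+1$, so that $e\le k+3s$.
\begin{itemize}
\item If $a$ is big and has more than $3\ell\,w(P_a)$ unused points, let $e'$ be the first turn for $a$ with $e'\ge e+\ell$. Then $e'-e<3\ell$, and Lemma~\ref{lem:peel} fills positions $e,\dots,e'$ from $P_a$.
\item Otherwise let $e'=e$, and put any unused point of $P_a$ at this position.
\end{itemize}
Assign cell $0$ to position $e'+s+1$. Join $k$ to $e$, and $e'$ to $e'+s+1$, by Lemma~\ref{lem:route}, and fill both routes. This takes at most $4s$ further points, which we also call auxiliary. They all come from cells in $H(a)$, because $e$ and $e'$ are turns.

A big cell needs at most $2\mu_a/\ell+3\ell C_0\mu_a^\beta$ excursions. Any other cell needs at most $|P_a|$. Every helper $b$ that occurs is usable. By Lemma~\ref{lem:sums}(i), (ii) and \eqref{eq:ell}, the number of auxiliary points that this stage requests from $b$ is at most
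\[
4s\Bigl(|P\cap U_b|+\sum_{a:\,b\in H(a)}\bigl(2\mu_a/\ell+3\ell C_0\mu_a^\beta\bigr)\Bigr)
\lesssim s\mu_b\bigl(1/\ell+\ell n^{-1/N}\bigr)\lesssim\mu_b/\Lambda .
\]
So for large $\Lambda$, Stages 1 and 2 together request at most $\kappa\mu_b/16$ auxiliary points from each cell $b$. In particular, they use at most $\kappa n/16\le E$ core points.

\medskip\noindent\emph{Stage 3: adjust the count.}
Append routes of $s+1$ steps from cell $0$ to cell $0$, given by Lemma~\ref{lem:route}. Their cells satisfy $\|b\|\le m$ and lie in the core. Stop, possibly inside a route, when exactly $E$ core points have been used in total.

\medskip\noindent\emph{The routes can be filled.}
Suppose that a block in cell $b$ is to be filled with auxiliary points or in Stage 3. The block has at most $3s$ positions. The cell is central or usable, so it is regular and $\mu_b\ge\ell^N$.

Stage 2 has not yet started to empty $b$. This is clear in Stage 1 and for core cells, and during Stage 2 it follows from $|b|<|a|$ in \eqref{eq:helper}. Hence $b$ has lost at most $\kappa\mu_b/16$ points if we are in Stage 1 or 2, and at most $E\le\mu_b/8$ points if we are in Stage 3. At least $\mu_b/4$ points remain. For $\Lambda>12C_0$,
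\[
\mu_b/4\ge\ell\mu_b^\beta/4>3sC_0\mu_b^\beta\ge3s\,w(P_b),
\]
so Lemma~\ref{lem:peel} fills the block.

\medskip\noindent\emph{Stage 4: fill the gaps.}
Exactly $G_1\ell+G_2$ points remain, all in the core. While a gap of length $\ell$ is empty, more than $G_2\ge\ell W$ points remain, so Lemma~\ref{lem:peel} fills it. Put the last $G_2$ points into the gaps of length $1$ in any order. Every point of $P$ is now used once, no position is empty, and every step has its prescribed direction.
\end{proof}

\section{Obstructions}\label{app:obs}
In this appendix, chains and comparability refer to $\preceq_\one$. Consider $j$ independent points with densities at most $2$, and a box of volume at most $v$. The expected number of $k$-point chains in the box is at most
\begin{equation}\label{eq:chain}
(2jv)^k/(k!)^N\le\bigl(2jv\,e^N/k^N\bigr)^k .
\end{equation}

\begin{proof}[Proof of the negative part of Theorem~\ref{thm:periodic}]
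Since $s$ divides $n$, every point of a $\sigma^{(s)}$-path lies in a chain of $s+1$ points. It therefore has a chain of $k=\lceil s/2\rceil$ other points above it or below it. Put
\[
v=\tfrac18(2e)^{-N}\min\{s^N/n,\ n^{-1/3}\},\qquad
A=\Bigl\{x\in(0,1)^N:\ x_1\le v,\ \prod_{i\ge2}(1-x_i)\le v\Bigr\}.
\]
Then $\vol A=v^2\sum_{j=0}^{N-2}(\ln(1/v))^j/j!$, so $n\vol A\gtrsim\min\{\xi,n^{1/3}\}$.

Suppose that $P$ meets $A$. Condition on the least index of a sample point in $A$, and on its location $x$. The other $n$ points are independent, with densities at most $1/(1-v)\le2$. The boxes above and below $x$ each have volume at most $v$. By \eqref{eq:chain}, each contains a chain of $k$ of these points with probability at most $4^{-k}$. Hence
\[
1-\cov(\sigma^{(s)})\ge\bigl(1-e^{-n\vol A}\bigr)\bigl(1-2\cdot4^{-k}\bigr)\gtrsim\min\{1,\xi\}.
\]
If $\xi\to\infty$, then $s$ and $n$ tend to infinity, and both factors tend to $1$.
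\end{proof}

\begin{proof}[Proof of the negative part of Theorem~\ref{thm:all}]
Let $q=\lfloor s/N\rfloor-1$. Repeat the following for $i$ cycling through $1,\dots,N$: take $q$ steps in direction $-\one$, then one \emph{exceptional} step in which only coordinate $i$ is positive. The run length is less than $N(q+1)\le s$.

Since $n^{1/N}=o(q^N)$, we can choose $\theta\to0$ with $n\theta^N\to\infty$ and $n\theta^{N-1}=o(q^N)$. With probability tending to $1$, the following both hold.
\begin{itemize}
\item The cube $[0,\theta]^N$ contains three pairwise incomparable points. Indeed, three fixed pairwise incomparable open subcubes of side $\theta/3$ are all occupied.
\item None of the $N$ tubes $\{x:x_j\le\theta\text{ for all }j\ne i\}$ contains a chain of $\lceil q/2\rceil$ points. This follows from \eqref{eq:chain}.
\end{itemize}
Suppose that $P$ is nevertheless ordered into a path with this schedule. Any $q+1$ consecutive points span at most one exceptional step, so they form at most two chains. Therefore one of the three incomparable points is not among the last $q+1$ points. During the $q$ steps after it, at most one coordinate ever increases. That point and its $q$ successors thus lie in one tube and form at most two chains, a contradiction.
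\end{proof}

\section{Worst-Case Order}\label{app:worst}
\begin{proof}[Proof of Theorem~\ref{thm:worst}]
A \emph{double step} $(\tau,-\tau)$ leads from any grid point to any other, through their least upper bound for $\preceq_\tau$. So $\sigma^{(1)}$ visits any $d$ points in $2d-2$ steps, and further steps can stay in place.

For the lower bounds, fix $\tau$ and let $S$ consist of $d$ grid points on a line parallel to $\tau$. Given a walk containing $S$, select one position for each point of $S$. Two selected positions can be adjacent only if the step between them has direction $\pm\tau$. If $n_\tau$ steps have these directions, then
\[
n\ge2(d-1)-n_\tau .
\]
For $\sigma^{(1)}$, any $\tau\ne\pm\one$ has $n_\tau=0$. For a general schedule, one of the $M=2^{N-1}$ opposite pairs has $n_\tau\le n/M$. This gives $n\ge2M(d-1)/(M+1)$.

For the paired schedule we may assume $d>2^M$, since smaller $d$ need only $O(1)$ double steps. The Erd\H os--Szekeres theorem \cite{es} states that every sequence of $j^2+1$ reals has a weakly monotone subsequence of length $j+1$. Sort by the first coordinate and apply it to each of the other $N-1$ coordinates. This shows that any $2^M+1$ points contain a three-point chain for some $\preceq_{\tau^j}$; call $j$ its \emph{type}.

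Removing such chains greedily gives at least $(d-2^M)/3$ disjoint triples in any $d$-set. As $M+1\ge3$, we can keep exactly $T=\lceil(d-2^M)/(M+1)\rceil$ of them. Sort them by nondecreasing type.

Use $T+2^M$ periods of the paired schedule. If the $t$th triple is $p\preceq_{\tau^j}p'\preceq_{\tau^j}p''$, place it as $p,p'',p'$ on the $j$th double step of period $t$. Consecutive chosen double steps are at least $M\ge2$ apart, so they share no position. There remain
\[
M(T+2^M)+1-2T\ge d-3T
\]
free even positions. Put the other points there, and fill any spare even positions arbitrarily. Complete each remaining double step with a least upper bound. The result is a walk containing the given set, with
\[
n=2M(T+2^M)=\frac{2M}{M+1}\,d+O(1).\qedhere
\]
\end{proof}

\end{document}
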